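\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ar}{ar}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\red}{\longrightarrow}
\newcommand{\call}{\rightsquigarrow}
\newcommand{\I}[1]{\llbracket #1\rrbracket}
\newcommand{\gd}[2]{\langle #1\rangle_{#2}}
\newcommand{\sy}[1]{\mathsf{#1}}

\title{A size-change criterion for the untyped confluence\\
of $\lambda\Pi$ modulo left-linear rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical pair test of Knuth and Bendix presupposes termination, which
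fails for untyped $\beta$-reduction. We show that the test remains correct for
the union of $\beta$-reduction with a finite left-linear system with algebraic
patterns, provided that the system satisfies the size-change principle and is
\emph{static}. The latter is a syntactic condition. For systems that do not
match on defined symbols, it only asks that defined symbols be fully applied.
Critical pairs may be joined with any number of $\beta$-steps, and no typing is
assumed. For these systems, confluence can therefore be established before type
preservation and termination, even in type theories that do not normalize.
\end{abstract}

\section{Introduction}

The size-change principle (SCT) of Lee, Jones and Ben-Amram \cite{ljb} is a
termination criterion. Building on Wahlstedt's thesis \cite{wahlstedt}, Blanqui
and Genestier \cite{bg} adapted it to the $\lambda\Pi$-calculus modulo
rewriting, in which types are compared modulo the union $\red$ of
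$\beta$-reduction and of user-defined rules $\cR$.

Their criterion assumes that $\red$ is confluent and preserves typing. A later
version with Hermant \cite{bgh} needs only local confluence, but it still
assumes type preservation, whose usual proof rests on confluence over
\emph{untyped} terms. On those terms $\beta$-reduction does not terminate, so
the test of Knuth and Bendix \cite{kb} is not available. This is the circle
pointed out in \cite{bg}: the termination proof needs confluence, and the
standard confluence proof needs termination.

Known confluence criteria avoid this circle in two ways. The first is to keep
$\beta$ out of the reductions that join critical pairs. M\"uller \cite{muller}
treats confluent left-linear algebraic systems, and F\'erey and Jouannaud treat
terminating left-linear higher-order ones (see \cite{dfjl}). However, rules that
pass abstractions to one another create critical pairs that only $\beta$ can
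join. The second way is to constrain the shape of the joining reductions, as in
weak orthogonality \cite{oor}, development closedness \cite{oostrom} and the
triangle criterion \cite{ctw}. The closest work to ours is that of Dowek,
F\'erey, Jouannaud and Liu \cite{dfjl}. They allow arbitrary $\beta$-steps and
higher-order patterns, but they need decreasing diagrams for \emph{nested}
critical pairs, which come from whole chains of overlaps. Related first-order
criteria reduce confluence to that of a subsystem, using relative termination
or parallel critical pairs \cite{hnoo,sh}.

In this paper, we prove that SCT itself justifies the test on ordinary critical
pairs. If $\cR$ is finite, left-linear, has algebraic patterns, is static and
satisfies SCT, then $\red$ is confluent on all terms if and only if the critical
pairs of $\cR$ are joinable by $\red$ (Theorem~\ref{thm:main}). Sizes may be
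compared with Coquand's order \cite{coquand}, for which $b\,x$ is smaller than
$c\,b$, with no positivity or predicativity condition. We also show that none of
left-linearity, SCT and staticness can simply be dropped, and that simple types
can replace the last two when confluence is known on simply typed terms.

\section{Untyped conversion in the $\lambda\Pi$-calculus modulo rewriting}

We fix a finite set of symbols, each with an arity $\ar(f)$. Terms are
\[
t,u,T,U ::= x \mid f \mid t\,u \mid \lambda x{:}T.\,t \mid (x:T)\to U ,
\]
the sorts being symbols of arity $0$. We do not separate objects, types and
kinds, since confluence passes to every set of terms closed under reduction.
In $f\,\bar t$, the sequence $\bar t$ always has length $\ar(f)$. An omitted
annotation stands for one fixed symbol that heads no rule.

\emph{Patterns} are given by $p::=x\mid f\,\bar p$. We fix a finite set $\cR$ of
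rules $f\,\bar p\red r$ in which the free variables of $r$ occur in $\bar p$.
Unless stated otherwise, $\cR$ is \emph{left-linear}: no variable occurs twice
in $\bar p$. A symbol is \emph{defined} if it heads a left-hand side, and
\emph{free} otherwise. The relation $\red$ is generated by $\beta$ and $\cR$, at
all positions, annotations included.

A redex is a position together with a rule that applies there. Two distinct
redexes \emph{overlap} if the non-variable parts of their left-hand sides share
a position. A $\beta$-redex overlaps no other redex. Two overlapping
$\cR$-redexes form an instance of a most general overlap
$u_1\longleftarrow s\red u_2$, called a \emph{critical peak}. The \emph{critical
pair} $(u_1,u_2)$ is \emph{joinable} if $u_1$ and $u_2$ have a common reduct for
$\red^*$. There are finitely many critical pairs.

We use the standard theory of developments for left-linear rules and $\beta$
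\cite{oostrom,terese}, in the following form.
\begin{enumerate}
\item[(D)] A set $M$ of pairwise non-overlapping redexes of $t$ has a unique
complete development $t/M$. If $M\cup\{\rho\}$ is also such a set, then
\[
t/M\red^* t/(M\cup\{\rho\})=(t/\rho)/(M/\rho),
\]
where $M/\rho$ is the set of residuals of $M$ after $\rho$, and the displayed
reduction develops the residuals of $\rho$.
\end{enumerate}

\section{The size-change principle for static systems}

We measure a term by a first-order term, which forgets abstractions, the
arguments of applications, and some arguments of symbols. This combines
Coquand's order with the argument filterings of Arts and Giesl \cite{ag}.

\begin{definition}[Filter, skeleton, call]
A \emph{filter} consists of a set $\cC$ of symbols, called \emph{constructors},
that contains all the free symbols, and of a set
$\pi(f)\subseteq\{1,\dots,\ar(f)\}$ for every symbol $f$. The arguments with
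index in $\pi(f)$ are called \emph{static}.

\emph{Skeletons} are the first-order terms built from variables, constants
$n\in\mathbb N\cup\{\infty\}$, and constructors $c$ taking one argument for each
element of $\pi(c)$. The skeleton $t^\flat$ of a term $t$, relative to a set $V$
of variables, is given by the first clause that applies:
\[
\begin{array}{rcll}
x^\flat&=&x&\text{if }x\in V,\\
(c\,\bar t)^\flat&=&c(t_i^\flat)_{i\in\pi(c)}&\text{if }c\in\cC,\\
(t\,u)^\flat&=&t^\flat,\\
(\lambda x{:}T.\,t)^\flat&=&t^\flat&\text{where }x\notin V,\\
t^\flat&=&\infty&\text{otherwise.}
\end{array}
\]
For a defined symbol $g$, let $(g\,\bar t)^\sharp=(g\,\bar t)^\flat$ if
$g\in\cC$, and $(g\,\bar t)^\sharp=g(t_1^\flat,\dots,t_{\ar(g)}^\flat)$
otherwise. A \emph{call} is a defined symbol applied to skeletons in this way.
A skeleton or call is \emph{finite} if $\infty$ does not occur in it.
\end{definition}

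Constructors may be defined, as in \cite{bg}. Consider a rule
$l=f\,\bar p\red r$. Skeletons in $l$ are taken relative to all its variables,
and skeletons in $r$ relative to the variables of $l^\sharp$. The \emph{static
variables} of the rule are those of the $p_i^\flat$ with $i\in\pi(f)$. A subterm
of $r$ is \emph{static} if its skeleton is finite and contains only static
variables.

\begin{definition}[Static system]\label{def:static}
$\cR$ is \emph{static} for a filter if every rule $f\,\bar p\red r$ satisfies:
\begin{enumerate}
\item[(S1)] every defined symbol in $\bar p$ is a constructor, and is reached
from $f$ through static arguments only;
\item[(S2)] every occurrence of a defined symbol $g$ in $r$ has at least
$\ar(g)$ arguments, and its static arguments are static subterms;
\item[(S3)] if $f\in\cC$, then $r$ is static.
\end{enumerate}
\end{definition}

Thus only the arguments in which defined symbols can be matched have to be
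static. The others may contain arbitrary $\lambda$-terms, fixpoint combinators
included. In two cases the filter is immediate.
\begin{itemize}
\item Suppose that no defined symbol occurs in a pattern, and that defined
symbols are fully applied in right-hand sides. We then speak of a
\emph{constructor system}. Take for $\cC$ the free symbols, make all their
arguments static, and let $\pi(f)=\emptyset$ for defined $f$.
\item Suppose that right-hand sides contain no binder and apply all symbols
fully. Take all symbols as constructors and make all arguments static.
\end{itemize}

\begin{definition}[Size-change principle]
Let $\cR$ be static. The \emph{call graph} has the defined symbols as nodes. For
each rule $l=f\,\bar p\red r$ and each subterm $g\,\bar t$ of $r$ with $g$
defined, it has an edge from $f$ to $g$ labeled with a matrix. Entry $(i,j)$ is
$-1$ if the $j$-th argument of $(g\,\bar t)^\sharp$ is a strict subterm of the
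$i$-th argument of $l^\sharp$. It is $0$ if they are equal, and $\infty$
otherwise.

A \emph{thread} along a path is a sequence of argument indices, starting at some
node of the path, in which consecutive indices are linked by an entry $-1$ or
$0$. The system \emph{satisfies SCT} if every infinite path has a thread with
infinitely many entries $-1$.
\end{definition}

SCT is decidable. It holds if and only if every idempotent loop in the
transitive closure of the graph has a $-1$ on its diagonal \cite{ljb}. There are
finitely many filters, so one can decide whether $\cR$ is static and satisfies
SCT for one of them. In the two cases above, the size-change condition of
\cite{bg} implies ours.

\section{An instantiated call relation on skeletons}

As in Wahlstedt's termination proof, SCT serves only to show that a relation on
calls is well-founded. From now on, skeletons and calls contain no variables
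unless they come from a rule. We write $a[N]$ for $a$ with every $\infty$
replaced by $N\in\mathbb N$.

\begin{definition}[Instantiated call relation]
Let $\cS$ be the first-order system with the rules
\[
l^\flat\red r^\flat,\qquad n+1\red n,\qquad n+1\red c(n,\dots,n).
\]
Here $l\red r$ ranges over the rules of $\cR$ headed by a constructor, $c$ over
the free symbols, and $n$ over $\mathbb N\cup\{\infty\}$, with
$\infty+1=\infty$. On finite skeletons and calls, let $a\call b$ if one of the
following holds:
\begin{enumerate}
\item $a\red_\cS b$;
\item $b$ is an argument of $a$;
\item $a=l^\sharp\theta$ and $b=((g\,\bar t)^\sharp\theta)[N]$, for a rule
$l\red r$, a subterm $g\,\bar t$ of $r$ with $g$ defined, and $N\in\mathbb N$.
\end{enumerate}
\end{definition}

The constant $n$ stands for a term from which at most $n$ layers of free symbols
can be read.

\begin{lemma}\label{lem:sct}
If $\cR$ is static and satisfies SCT, then $\call$ terminates.
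\end{lemma}

\begin{proof}
We use the minimal chain argument of \cite{ag}. Suppose that the arguments of
$h(\bar a)$ terminate for $\call$. An infinite sequence from $h(\bar a)$ must
then make finitely many $\cS$-steps in the arguments, followed by an $\cS$-step
at the root or a step of the third kind. Hence a free symbol applied to
terminating arguments terminates. By induction, so does every $n\in\mathbb N$.

Call a term \emph{minimal} if it does not terminate but its arguments do. Every
non-terminating term has a minimal subterm. A minimal term $\kappa$ reduces,
inside its arguments, to some $l^\sharp\theta$ with a non-terminating successor
$r^\flat\theta$ or $((g\,\bar t)^\sharp\theta)[N]$. The values of $\theta$ are
subterms of terminating terms, so they terminate. A minimal subterm $\kappa'$ of
the successor is therefore of the form $((h\,\bar u)^\sharp\theta)[N]$, with
$h\,\bar u$ a subterm of $r$ and $h$ defined.

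Iterating gives an infinite path in the call graph. When entry $(i,j)$ is not
$\infty$, the $j$-th argument of $\kappa'$ is a subterm of an $\cS$-reduct of
the $i$-th argument of $\kappa$. It is a strict subterm when the entry is $-1$.
The thread given by SCT thus yields an infinite $\call$-sequence from an
argument of a minimal term, a contradiction.
\end{proof}

\section{Guarded terms}

In this section and the next, $\cR$ is static. An untyped argument may produce
infinitely many constructors, so it has no size. We bound what can be read from
it by a guard, in the spirit of the labels of Hyland and Wadsworth
\cite[Chapter~14]{barendregt}.

\emph{Guarded terms} extend terms with \emph{guards} $\gd tn$, for
$n\in\mathbb N\cup\{\infty\}$, and with an inactive copy $f^\circ$ of each
defined symbol $f$. The copies occur in no rule and count neither as defined nor
as free symbols. Besides $\beta$ and $\cR$, reduction has the rules
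\[
\gd t{n+1}\,u\red\gd{t\,u}n,\qquad
\gd{c\,\bar t}{n+1}\red c\,\gd{\bar t}n\quad(c\text{ free}),
\]
where $c\,\gd{\bar t}n$ means that a guard of index $n$ is put around each static
argument. Guards of index $0$ are inert. The new redexes overlap no $\beta$- or
$\cR$-redex. The \emph{erasure} $|T|$ removes guards and replaces $f^\circ$ by
$f$. If $T\red T'$, then $|T|\red|T'|$ or $|T|=|T'|$.

Skeletons of guarded terms are taken relative to $V=\emptyset$, with
$\gd tn^\flat=n$ and $(f^\circ)^\flat=\infty$. We write $a\le b$ if $a$ is
obtained from $b$ by replacing occurrences of $\infty$ by skeletons. So $a\le b$
means $a=b$ when $b$ is finite. A skeleton or call is \emph{proper} if the static
arguments of all its defined symbols are finite. Both properness and finiteness
are preserved by $\cS$.

\begin{lemma}\label{lem:skel}
Let $a$ be proper.
\begin{enumerate}
\item[(a)] Let $t^\flat$ be taken relative to $V$. If $(x\sigma)^\flat\le x\theta$
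for all $x\in V$, then $(t\sigma)^\flat\le t^\flat\theta$.
\item[(b)] If $t^\flat\le a$ and $t\red t'$, then $t'^\flat\le a'$, where $a'=a$
or $a\red_\cS a'$.
\item[(c)] If $l$ is a left-hand side and $(l\sigma)^\sharp\le a$, then
$a\red_\cS^* l^\sharp\theta$ for some $\theta$ such that
$(x\sigma)^\flat\le x\theta$ for all $x$ in $l^\sharp$.
\item[(d)] If $a\red_\cS^* b$, then for every $N$ there is $N'$ with
$a[N']\red_\cS^* b[N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $(t\,u)^\flat\le t^\flat$, because a partially applied
constructor has skeleton $\infty$. Part (a) follows by induction on $t$.

For (b), use induction on $t$, the case $a=\infty$ being trivial. A step below
the root either leaves the skeleton unchanged or is covered by the induction
hypothesis. At the root, a $\beta$-step is covered by (a) with $V=\emptyset$.
The two guard rules correspond to $n+1\red n$ and $n+1\red c(n,\dots,n)$. For a
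step $l\sigma\red r\sigma$, the head of $l$ is a defined constructor, since
$a\ne\infty$. So $a$ is finite and equals $l^\flat\theta$, where
$x\theta=(x\sigma)^\flat$. By (a), we can take $a'=r^\flat\theta$.

For (c), the defined symbols below the root of $l$ lie in static arguments by
(S1), and $a$ is finite there. So $a$ can be made an instance of $l^\sharp$ by
steps $\infty\red c(\infty,\dots,\infty)$ with $c$ free.

For (d), a step $\infty\red c(\infty,\dots,\infty)$ from $a$ to $b$ gives
$a[N+1]\red_\cS^*b[N]$. Any other step gives $a[N]\red_\cS^*b[N]$.
\end{proof}

Below, an \emph{occurrence} always means an occurrence of a defined symbol $g$.
We identify it with the subterm $g\,\bar t$ that it heads.

\begin{definition}[Well-formed term, cluster]
A guarded term is \emph{well-formed} if every occurrence $g$ has at least
$\ar(g)$ arguments, and its static arguments have finite skeletons. An
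occurrence is \emph{under} $g$ if it appears in the skeleton of a static
argument of $g$. It is \emph{outer} if it is under no occurrence. The
\emph{cluster} of an outer occurrence consists of itself and of the occurrences
under it. An $\cR$-redex is \emph{in} the cluster that contains its head.
\end{definition}

Being under is transitive, and the clusters partition the occurrences. By (S1),
all the defined symbols in the left-hand side of a redex lie in one cluster.
Hence \emph{redexes in different clusters do not overlap}. In a well-formed
term, the call of every occurrence is proper.

After a step, an occurrence is either a residual of an earlier one or is created
by a right-hand side. Its \emph{origin} is the earlier occurrence in the first
case, and the head of the contracted redex in the second.

\begin{lemma}\label{lem:cluster}
Let $T$ be well-formed and $T\red T'$.
\begin{enumerate}
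\item[(a)] $T'$ is well-formed.
\item[(b)] If $h$ is under $g$ in $T'$, then the origin of $h$ is under the
origin of $g$, unless both are created by the step.
\item[(c)] Let $K$ be a cluster of $T$, and suppose that the step is not an
$\cR$-step in $K$. Then the residuals of the members of $K$ form whole clusters
of $T'$. Each consists of exactly one residual of each member, and its outer
occurrence is a residual of that of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an occurrence $g$ of $T'$. Suppose first that it is created by a step
$l\sigma\red r\sigma$. By (S2), it is fully applied, and the skeletons of its
static arguments consist of symbols of $r$ and of the $(x\sigma)^\flat$ for
static variables $x$. These are finite, and their occurrences were under the
head of the redex.

Suppose now that $g$ is a residual. It is still fully applied. Each static
argument $s$ of its origin has been kept, instantiated or rewritten. Since
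$s^\flat$ is finite, its computation meets no variable, so instantiation leaves
it unchanged. Rewriting keeps it finite by Lemma~\ref{lem:skel}(b). We go
through the cases of that proof. A $\beta$-step met by the computation of
$s^\flat$ only instantiates the body of an abstraction. A guard step only
changes a constant of $s^\flat$. Neither adds, deletes or copies an occurrence
of $s^\flat$, and nor does a step outside the skeleton. An $\cR$-step in the
skeleton replaces $(l\sigma)^\flat$, by (S3), with symbols of $r$ and parts of
$(l\sigma)^\flat$.

This proves (a) and (b). By (b), the residuals of an outer occurrence are outer,
and (c) then follows from the preceding paragraph.
\end{proof}

The following notion plays the part that computability plays in termination
proofs.

\begin{definition}[Safe step, safe call]
Let $\I T$ be the set of ordinary terms $w$ such that $T\red^*W$ and
$w\red^*|W|$ for some $W$. A step $T\red T'$ is \emph{safe} if
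$\I T\subseteq\I{T'}$. A finite call $\kappa$ is \emph{safe} if, in every
well-formed term, every $\cR$-step in the cluster of an outer occurrence with
call $\kappa$ is safe.
\end{definition}

The inclusion $\I{T'}\subseteq\I T$ holds for every step.

\begin{lemma}\label{lem:beta}
Every $\beta$-step is safe.
\end{lemma}

\begin{proof}
Let $M$ be a set of $\beta$-redexes of $T$, and let $T\red^*W$. Since
$\beta$-redexes overlap nothing, repeated use of (D) gives $T/M\red^*W/M'$,
where $M'$ is the set of residuals of $M$. Moreover $|W|\red^*|W/M'|$.
\end{proof}

The next lemma says that a finite reduction reads only finitely many
constructors.

\begin{lemma}\label{lem:cont}
Let $T$ be well-formed, and let $T\red T'$ be an $\cR$-step in the cluster of an
outer occurrence $g\,\bar t$. Suppose that $(g\,\bar t)^\sharp\le a$ with $a$
proper. If every call $\kappa$ such that $a[N]\red_\cS^*\kappa$ for some $N$ is
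safe, then the step is safe.
\end{lemma}

\begin{proof}
If the contracted redex is $g\,\bar t=l\sigma$ itself, we may assume that
$a=l^\sharp\theta$, by Lemma~\ref{lem:skel}(c,d). Each $\infty$ of $a$
corresponds to an argument of $g$, or of a free symbol in $\bar t$. Let $T^n$ be
$T$ with a \emph{new} guard of index $n$ around each of these arguments.

If there is a new guard at all, then $g\notin\cC$, so no enclosing skeleton
enters $\bar t$. As $a$ is proper, no new guard lies in the skeleton of a static
argument of a defined symbol. Hence $T^n$ is well-formed, even for $n=\infty$.
The new guards do not cut the left-hand side of the redex. So $T^n\red T'^n$,
where $T'^n$ is $T'$ with some new guards. For finite $n$, this step is in the
cluster of an outer occurrence with call $a[n]$, and it is therefore safe.
Deleting the new guards maps reductions to reductions. Hence
$\I{T^n}\subseteq\I{T'^n}\subseteq\I{T'}$ for finite $n$.

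It remains to show that each $w\in\I T$ belongs to $\I{T^n}$ for some finite
$n$. We lift a reduction $T\red^*W$ witnessing $w\in\I T$ to $T^\infty$, one
step at a time. New guards may cut the left-hand side of the next redex, and we
remove them from the top down. A guard in function position is moved out by the
first guard rule. A guard around a fully applied free symbol is moved in by the
second. No other case arises. Indeed, the lifted term is well-formed by
Lemma~\ref{lem:cluster}(a) and the new guards have skeleton $\infty$, so by (S1)
none of them lies between the head of an $\cR$-redex and a defined symbol of its
patterns.

Let $n$ be the length of the lifted reduction. Each step lowers an index by at
most one, so the same reduction can be performed from $T^n$.
\end{proof}

We can now return from guarded terms to ordinary ones.

\begin{lemma}\label{lem:open}
If every $\cR$-step from a well-formed term is safe, then $\red$ is confluent on
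ordinary terms.
\end{lemma}

\begin{proof}
We use only well-formed terms whose guards have index $0$. They are closed under
reduction. Consider the following replacements of a subterm:
\[
\begin{array}{rcl@{\qquad\quad}rcll}
\gd t0\,u&\mapsto&\gd{t\,u}0, &
\gd{c\,\bar t}0&\mapsto&c\,\gd{\bar t}0&(c\text{ free}),\\
f^\circ\,\bar t&\mapsto&f\,\gd{\bar t}0, &
\gd{c\,\bar t}0&\mapsto&c\,\bar t&(c\in\cC\text{ defined}).
\end{array}
\]
They preserve erasure and well-formedness. For the last one, note that
$(c\,\bar t)^\flat$ is finite because $c\,\bar t$ is well-formed.

If $T\mapsto T'$, then $\I T\subseteq\I{T'}$. Indeed, each replacement
substitutes a context with the same erasure for one of the contexts
\[
\gd{\cdot}0\;\cdot\,,\qquad f^\circ\,\cdot\ldots\cdot\,,\qquad
\gd{c\,\cdot\ldots\cdot}0\ \ (c\text{ free}),\qquad \gd{\cdot}0 .
\]
No position of these contexts can belong to the left-hand side of a redex. So
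their residuals stay intact along any reduction from $T$. Replacing all the
residuals gives a reduction from $T'$ with the same erasure.

The replacements expose any redex of $|T|$. For a $\beta$-redex, move out the
guards that surround the abstraction. For an $\cR$-redex, treat the symbols of
its left-hand side from the top down. Move out the guards in function position,
and activate the symbol if it is a copy. Unless it is the head of the redex,
then remove the guards around it, which is possible by (S1). Since $\beta$- and
$\cR$-steps are safe, we obtain:
\begin{quote}
if $|T|\red v$, then $T\mapsto^*T'\red T''$ with $|T''|=v$ and
$\I T\subseteq\I{T'}\subseteq\I{T''}$.
\end{quote}

Now let $t\red u$ and $t\red^*v$. Replacing every defined symbol of $t$ by its
copy gives a well-formed term. Exposing the first step gives $T'$ with $|T'|=t$
and $u\in\I{T'}$. Following $t\red^*v$ from $T'$ gives $W$ with $|W|=v$ and
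$u\in\I W$. So $u$ and $v$ have a common reduct. Confluence follows by induction
on the length of a reduction from $t$ to $u$.
\end{proof}

\section{Applying the call relation to critical pairs}

The proof below is an induction on calls, with an inner induction on the length
of a reduction. No measure on terms is involved, which is why the number of
$\beta$-steps is irrelevant.

\begin{lemma}\label{lem:key}
If $\call$ terminates and the critical pairs of $\cR$ are joinable, then every
$\cR$-step from a well-formed term is safe.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cont}, it suffices to show that every finite call $\kappa$ is
safe. We use induction on $\call$. Say that an occurrence $g\,\bar t$ is
\emph{small} if $(g\,\bar t)^\sharp\le a$ for some proper call $a$ such that
$\kappa\call^+a[N]$ for all $N$. In well-formed terms, the following hold.
\begin{enumerate}
\item[(i)] \emph{An $\cR$-step in the cluster of a small outer occurrence is
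safe.} This is Lemma~\ref{lem:cont} with the induction hypothesis.
\item[(ii)] \emph{The residuals of a small occurrence are small.} This follows
from Lemma~\ref{lem:skel}(a,b,d), applied to its arguments.
\item[(iii)] \emph{If an occurrence is small or has call $\kappa$, the
occurrences under it are small.} Their calls are strict subterms of $a[N]$, or
of $\kappa$.
\item[(iv)] \emph{If an occurrence $l\sigma$ is small or has call $\kappa$, the
occurrences created by contracting it are small.} Take $a$ as in the definition,
or $a=\kappa$, and take $\theta$ from Lemma~\ref{lem:skel}(c). Let
$h\,\bar u$ be an occurrence in the right-hand side, and put
$b=(h\,\bar u)^\sharp\theta$. Then $b$ is proper by (S2), and
$((h\,\bar u)\sigma)^\sharp\le b$ by Lemma~\ref{lem:skel}(a). For each $N$,
Lemma~\ref{lem:skel}(d) gives $N'$ with
$a[N']\red_\cS^*(l^\sharp\theta)[N]\call b[N]$.
\end{enumerate}
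Call \emph{$\kappa$-occurrence} an outer occurrence whose call $\kappa'$
satisfies $\kappa\red_\cS^*\kappa'$. It has call $\kappa$ or is small.

\medskip\noindent
\emph{One peak.} Let $P$ be a $\kappa$-occurrence in a well-formed term $C[P]$.
Let $P\red P_1$ and $P\red P_2$ be $\cR$-steps in its cluster. We claim that
\begin{equation}\label{eq:peak}
\I{C[P_1]}\subseteq\I{C[P_2]}.
\end{equation}
Colour the cluster of $P$ red, and let each later occurrence take the colour of
its origin. There is a term $Z$ such that $P_2\red^*Z$, and $P_1\red^*Z$ using
only $\beta$-steps and $\cR$-steps with a red head. If the two redexes do not
overlap, this is (D). If they overlap, instantiate a join of the critical pair.
All the defined symbols of the critical peak are red by (S1), hence so are all
those of its reducts.

In $C[P_1]$, every red occurrence is small. For the created ones and the
residuals of occurrences under $P$, this follows from (ii)--(iv). If the head of
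$P$ survives, the step took place in the skeleton of a static argument. Its call
has then made an $\cS$-step, so it is small too. By (ii) and (iv), the red
occurrences remain small along $C[P_1]\red^*C[Z]$.

A red occurrence is only ever under red occurrences. This holds in $C[P]$
because $P$ is outer, and it is preserved by Lemma~\ref{lem:cluster}(b). So each
$\cR$-step of $C[P_1]\red^*C[Z]$ is in the cluster of a small outer occurrence.
By (i) and Lemma~\ref{lem:beta}, all the steps of this reduction are safe. Hence
$\I{C[P_1]}\subseteq\I{C[Z]}\subseteq\I{C[P_2]}$.

\medskip\noindent
\emph{All the copies of a redex.} A \emph{marking} of a well-formed term $T$ is
a set $M$ of $\cR$-redexes lying in the clusters of pairwise distinct
$\kappa$-occurrences. These redexes do not overlap. We show that
$\I T\subseteq\I{T/M}$ for every marking. For singletons, this gives the safety
of $\kappa$.

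Let $T\red^*W$ and $w\red^*|W|$. We prove $w\in\I{T/M}$ by induction on the
length of $T\red^*W$, for all $T$ and $M$. If the length is $0$, then
$w\red^*|T|\red^*|T/M|$. Otherwise, let $\rho$ be the first redex contracted.

Suppose that $\rho$ is not an $\cR$-redex in a marked cluster. Then it overlaps
no element of $M$. By Lemmas~\ref{lem:cluster}(c) and \ref{lem:skel}(a,b),
$M/\rho$ is a marking of $T/\rho$. The induction hypothesis and (D) give
\[
w\in\I{T/(M\cup\{\rho\})}\subseteq\I{T/M}.
\]

Suppose now that $\rho$ is in the same cluster as some $\rho_0\in M$, with outer
occurrence $P$. Let $M'=M\setminus\{\rho_0\}$. The previous argument applies to
$M'$ and gives $w\in\I{T/(M'\cup\{\rho\})}$. The residuals of $P$ in $T/M'$ are
disjoint subterms, because $\cR$-steps never place one copy of a subterm inside
another. Write $T/M'=C[P^1,\dots,P^m]$, where $m\ge0$ and the $P^i$ are these
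residuals. By Lemmas~\ref{lem:cluster}(c) and \ref{lem:skel}(b), each $P^i$ is a
$\kappa$-occurrence whose cluster contains one residual of $\rho$ and one of
$\rho_0$. Let them lead to $P^i_1$ and $P^i_2$ respectively. By (D),
\[
T/(M'\cup\{\rho\})=C[P^1_1,\dots,P^m_1],\qquad T/M=C[P^1_2,\dots,P^m_2].
\]
For $i=1,\dots,m$, apply \eqref{eq:peak} to $P^i$ in the well-formed term
$C[P^1_2,\dots,P^{i-1}_2,P^i,P^{i+1}_1,\dots,P^m_1]$. This gives
$w\in\I{T/M}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cR$ be a finite left-linear system with algebraic patterns, static for
some filter. Suppose that it satisfies SCT for this filter or, more generally,
that $\call$ terminates. Then the union $\red$ of $\beta$ and $\cR$ is confluent
on all terms if and only if every critical pair of $\cR$ is joinable by $\red$.
\end{theorem}

\begin{proof}
Necessity is clear. Sufficiency follows from Lemmas~\ref{lem:sct},
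\ref{lem:key} and \ref{lem:open}.
\end{proof}

The hypotheses need only hold for the part of a system that its critical pairs
involve.

\begin{corollary}\label{cor:ext}
Let $\cR$ satisfy the hypotheses of Theorem~\ref{thm:main} and have joinable
critical pairs. The following systems are also confluent with $\beta$ on all
terms:
\begin{enumerate}
\item[(a)] $\cR\cup\cR'$, where $\cR'$ is any left-linear system with algebraic
patterns that has no critical pair with itself or with $\cR$;
\item[(b)] the system obtained from $\cR$ by replacing $\Box\,t$ by $t$
everywhere, where $\Box$ is a unary free symbol that occurs only in right-hand
sides, always applied.
\end{enumerate}
\end{corollary}

\begin{proof}
By (D), $\cR'$-reduction is confluent and commutes with $\red$. So (a) follows
from the Hindley--Rosen lemma \cite{barendregt}. For (b), apply (a) to
$\Box\,x\red x$, choosing the name $\Box$ fresh for the terms at hand. The
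resulting system simulates the one without $\Box$, and erasing $\Box$ maps its
reductions back.
\end{proof}

By (b), with $\pi(\Box)=\emptyset$, a subterm that violates staticness may be
hidden under $\Box$, as long as the critical pairs can still be joined.

We now return to the $\lambda\Pi$-calculus modulo. Under the hypotheses of
Theorem~\ref{thm:main}, joinability of critical pairs gives confluence, so
convertible products have convertible components. Hence $\beta$ preserves
typing, and so does $\red$ as soon as each rule does \cite{blanqui05,saillard}.
Tests for the latter property that presuppose confluence \cite{blanqui20} become
applicable, and after them the termination criteria of \cite{bg,bgh}. The three
properties are thus obtained in order, with no circle.

The theorem also applies where termination fails. Consider a universe with a
lifting operator:
\[
\begin{array}{rcl@{\qquad}rcl}
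\sy{El}\,\sy u&\red&\sy U, &
\sy{El}\,(\sy{all}\,a\,b)&\red&(x:\sy{El}\,a)\to\sy{El}\,(b\,x),\\
\sy{El}\,(\sy{lift}\,a)&\red&\sy{El}\,a, &
\sy{lift}\,(\sy{all}\,a\,b)&\red&
\sy{all}\,(\sy{lift}\,a)\,(\lambda x{:}\sy{El}\,a.\,\sy{lift}\,(b\,x)).
\end{array}
\]
The first line encodes a type of all types \cite{cd}, so some well-typed terms
do not terminate. Make $\sy{lift}$ a constructor and all arguments static. Since
$(b\,x)^\flat=b$, the system is static and every call is strictly decreasing.
The only critical peak is $\sy{El}\,(\sy{lift}\,(\sy{all}\,a\,b))$. Both sides
reduce to $(x:\sy{El}\,a)\to\sy{El}\,(b\,x)$, one of them through a
$\beta$-step. So $\red$ is confluent.

The same choice of filter, with $\sy{bind}$ a constructor, handles a free monad
with its associativity law:
\[
\begin{array}{rcl}
\sy{bind}\,(\sy{ret}\,x)\,f&\red&f\,x,\\
\sy{bind}\,(\sy{op}\,k)\,f&\red&\sy{op}\,(\lambda y.\,\sy{bind}\,(k\,y)\,f),\\
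\sy{bind}\,(\sy{bind}\,m\,f)\,g&\red&
\sy{bind}\,m\,(\lambda x.\,\sy{bind}\,(f\,x)\,g).
\end{array}
\]
The first argument decreases in every call, and the three critical pairs are
joinable.

Finally, the following rules compose $g$ with an $n$-ary function $f$, whose
type would be computed from $n$ by type-level rewriting:
\[
\begin{array}{rcl@{\qquad}rcl}
\sy Z+n&\red&n, & \sy{post}\,\sy Z\,g\,f&\red&g\,f,\\
\sy S\,m+n&\red&\sy S\,(m+n), &
\sy{post}\,(\sy S\,n)\,g\,f&\red&\lambda x.\,\sy{post}\,n\,g\,(f\,x),\\
(k+m)+n&\red&k+(m+n), &
\sy{post}\,(m+n)\,g\,f&\red&\sy{post}\,m\,(\lambda h.\,\sy{post}\,n\,g\,h)\,f.
\end{array}
\]
Here $+$ is a constructor, all arguments of constructors are static, and
$\pi(\sy{post})=\{1\}$. Again the first argument decreases and the critical
pairs are joinable. In none of these three examples is $\cR$ locally confluent
without $\beta$.

\section{The role of each hypothesis}

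Left-linearity cannot be dropped. Klop \cite{klop} showed that the single rule
$\sy D\,x\,x\red\sy E$ is not confluent with untyped $\beta$-reduction.

For the size-change condition there is a converse. A finite call graph fails SCT
if and only if one of its closed paths does, when repeated forever \cite{ljb}.
Moreover, by left-linearity, a column of a call matrix has at most one entry
other than $\infty$, unless the corresponding skeleton has no variable.

\begin{proposition}\label{prop:converse}
Let $G$ be a cycle $f_0\to f_1\to\dots\to f_k=f_0$, labeled with matrices that
have at most one entry other than $\infty$ in each column. If $G$ fails SCT,
then it is the call graph of a left-linear constructor system whose critical
pairs are joinable but which is not confluent with $\beta$.
\end{proposition}

\begin{proof}
The number of entries $-1$ on the finite threads of $G$ is bounded. Otherwise,
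some thread would return to the same argument of the same symbol after such an
entry, and repeating that segment would give SCT. Let $N_{i,h}$ be $1$ plus the
largest number of entries $-1$ on a thread starting at argument $h$ of $f_i$.

Let $\sy S$ be a unary free symbol, and put
\[
\Omega=(\lambda x.\,\sy S\,(x\,x))\,(\lambda x.\,\sy S\,(x\,x)),\qquad
\mathbf T=\lambda x.\lambda y.\,x,\qquad \mathbf F=\lambda x.\lambda y.\,y .
\]
Then $\Omega\red\sy S\,\Omega$. For each edge, take the rule
$f_i\,(\sy S\,x_1)\cdots(\sy S\,x_n)\red f_{i+1}\,\bar t$. Here $t_j$ is $x_h$
if entry $(h,j)$ is $-1$, is $\sy S\,x_h$ if it is $0$, and is $\Omega$ if
column $j$ contains only $\infty$. For the last edge, use the right-hand side
$f_0\,\bar t\,\mathbf F\,\mathbf T$ instead. Add the rule $s\red\mathbf T$, where
\[
s=f_0\,(\sy S^{N_{0,1}}x_1)\cdots(\sy S^{N_{0,n}}x_n),\qquad n=\ar(f_0).
\]
The call graph is $G$, and $s$ is the source of the only critical peak.

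Suppose that each argument $h$ of $f_i$ reduces to a term starting with
$N_{i,h}$ symbols $\sy S$. Then the rule for the edge can be applied, and the
arguments of $f_{i+1}$ have the corresponding property. So from $s$ we can go
round the cycle any number of times and then use the added rule. Two rounds give
$\mathbf T\,\mathbf F\,\mathbf T\,\mathbf F\,\mathbf T\red^*\mathbf T$, which
joins the critical pair. One round gives
$\mathbf T\,\mathbf F\,\mathbf T\red^*\mathbf F$. Thus $s$ has two normal forms.
\end{proof}

Some restriction on the matching of defined symbols is also necessary. The
following system is inspired by an example of L\'evy reported in \cite{huet}:
\[
\begin{array}{c}
\sy{or}\,\sy{true}\,y\red\sy{true},\qquad
\sy{or}\,x\,\sy{true}\red\sy{true},\qquad
\sy f\,y\,z\red\sy{or}\,(y\,y)\,(z\,z),\\
\sy f\,\sy a\,\sy a\red\sy{true},\qquad
\sy a\red L,\quad\text{where }L=\lambda x.\,\sy f\,x\,x .
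\end{array}
\]
It is left-linear and has no recursive call at all. Its critical pairs are
joinable, because $\sy a\,\sy a\red^*\sy f\,\sy a\,\sy a\red\sy{true}$ and
either argument of $\sy{or}$ suffices. Yet $\sy f\,\sy a\,\sy a$ also reduces to
$\sy f\,L\,L$, no reduct of which contains $\sy a$ or $\sy{true}$. The system is
not static: (S1) makes both arguments of $\sy f$ static, and $L$ then violates
(S2).

This example relies on self-application. For simply typable rules, the argument
of Lemma~\ref{lem:open} gives a second criterion, analogous to the persistency
of first-order confluence \cite{at}. We assign simple types in the style of
Curry. Annotations and the components of a product only need to have some type,
and products have a fixed base type $o$.

\begin{proposition}\label{prop:simple}
Let $\cR$ be left-linear with algebraic patterns. Give each symbol a simple
type, and suppose that the two sides of each rule have the same type in some
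environment. If $\red$ is confluent on simply typable terms, then it is
confluent on all terms.
\end{proposition}

\begin{proof}
The types of pattern variables are determined by their positions, so reduction
preserves simple types. Write $\gd t{A,B}$ for $z_{A,B}\,t$, where $z_{A,B}$ is
a reserved free variable of type $A\to B$. Let $|\cdot|$ erase these coercions,
and define $\I T$ as before. Every term is the erasure of a typable one: give
all variables type $o$, coerce symbols and abstractions to $o$, and coerce
applied terms to $o\to o$. Steps from typable terms are safe, by confluence.

We repeat the proof of Lemma~\ref{lem:open} with the type-preserving
replacements
\[
\gd{\gd t{A,B}}{B,C}\mapsto\gd t{A,C},\quad
\gd t{A,A}\mapsto t,\quad
\gd t{A\to B,A'\to B'}\,u\mapsto\gd{t\,\gd u{A',A}}{B,B'} .
\]
They again replace contexts that no left-hand side can meet. The first and third
move coercions out of the function positions of a redex of the erasure. After
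that, the coercions around the instance of a non-variable subpattern compose to
some $\gd\cdot{A,A}$, because left-hand sides are typable. The second
replacement removes it. So every redex can be exposed from the top down, and the
proof ends as before.
\end{proof}

\section{Conclusion}

For static left-linear systems with algebraic patterns, the size-change
principle can replace termination in the critical pair test, even in the
presence of untyped $\beta$-reduction. The resulting criterion involves no
typing. Its syntactic hypotheses are decidable, and it otherwise asks only for
one join of each ordinary critical pair. Proposition~\ref{prop:converse} shows
that, for matrices with at most one entry other than $\infty$ per column, no
cycle violating SCT can be allowed.

Several questions remain. We have not treated higher-order patterns, nor
rewriting modulo associativity and commutativity. We also do not know whether
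joinability of critical pairs implies untyped confluence for \emph{every}
left-linear system accepted by the termination criteria of \cite{bg,bgh}. Those
that fall under neither Corollary~\ref{cor:ext} nor
Proposition~\ref{prop:simple} are left open.

Lastly, the proof keeps the two-step structure of Wahlstedt's method. Confluence
depends only on the termination of the first-order relation $\call$, and SCT is
used in Lemma~\ref{lem:sct} alone. Any dependency pair technique that proves the
termination of $\call$ therefore gives a confluence criterion for static
left-linear systems.

\end{document}
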